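# Monte Carlo Tree Learning with the Optimal Sample Exponent for Non-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A history-based decision process with $O$ observations, $A$ actions and horizon $T$ has $(OA)^T$ complete histories. Existing guarantees for learning such a process online grow with this number, while the standard lower bound is only $A^T$. We determine the correct exponent. Suppose that the next observation always has entropy at most $H$. For every $\rho>\max\{e^H,A\}$, an $\varepsilon$-optimal policy can be learned from $C\rho^T\varepsilon^{-C}$ episodes, where $C$ does not depend on $T$ or $\varepsilon$. The learner uses no simulator and no resets. No base below $\max\{e^H,A\}$ is possible, even with a simulator. In particular, at fixed accuracy, unrestricted processes have sample complexity $\max\{O,A\}^{T+o(T)}$. When $O=A$, this is essentially the square root of the size of the tree. The algorithm combines Monte Carlo tree exploration with natural policy gradient updates.

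## 1 Introduction

Reinforcement learning (RL) is usually analyzed under the Markov assumption. In dialogue, navigation and generation tasks, however, observations and rewards can depend on everything that has happened so far. The general model for such tasks is the history-based decision process (HDP) (Majeed & Hutter, 2018).

Policy gradient (PG) and Monte Carlo tree search both apply to HDPs, but the first is a local method and the second needs a simulator. Morimura et al. (2022) proposed Monte Carlo tree learning (MCTL), which grows one tree from real episodes, and mixed it with PG. Their analysis is asymptotic and concerns stationary points. They ask whether guidance from the tree can lead PG out of bad local optima, and they expect that the tree need not be grown in full.

This raises a basic question: **how much of the history tree must an online learner see to find a globally near-optimal policy?** Two costs are unavoidable. Finding a hidden action sequence takes about $A^T$ episodes. Learning a response to each observation sequence takes about $O^T$. The general upper bounds we know of pay the product.

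The product has a natural cause. A planner with a simulator can follow a few observations and ignore the rest, but an online learner cannot. Whenever it divides its episodes among $A$ actions, chance divides them again among $O$ observations. A recursion that compares all actions therefore pays $OA$ per step. Comparing fewer actions leaves errors, and these accumulate over the horizon.

We prove that the learner nevertheless needs to pay only the larger of the two costs. If observations have entropy at most $H$, the optimal number of episodes $N_T(\varepsilon)$ satisfies
$$\lim_{T\to\infty}\frac1T\log N_T(\varepsilon)=\max\{H,\log A\}\qquad(0<\varepsilon\le 1/8).$$
For binary observations and actions, the answer is $2^{T+o(T)}$ rather than $4^T$. In this exponent, removing the simulator costs nothing.

Our algorithm refines lower bounds on values as its budget grows. Gradient updates track gradual improvements, and tree exploration handles abrupt ones. We run both at several depths and show that at least one depth is always effective. The result concerns long horizons. Its constants are very large, and we do not propose the algorithm for practical use.

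Section 2 gives the background. Section 3 presents the method and the results, Section 4 discusses related work, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem setting of RL in HDPs

There are $O\ge2$ observations and $A\ge2$ actions. An episode is a sequence $o_1,a_1,\dots,o_T,a_T$, followed by a return in $[0,1]$. A *node* of depth $t$ is a history $h=(o_1,a_1,\dots,o_t,a_t)$, and a *leaf* is a node of depth $T$.

The next observation has an unknown law $p(\cdot|h)$. The return at a leaf $u$ has an unknown law with mean $v(u)$. Both may depend arbitrarily on the history. The model includes partially observable processes with any number of hidden states. Bounded per-step rewards that are functions of the history are covered by summing and rescaling.

We assume that every $p(\cdot|h)$ has Shannon entropy at most $H\in[0,\log O]$, in nats. Taking $H=\log O$ imposes no restriction. Put
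$$M=\max\{e^H,A\}.$$
Let $N_T(\varepsilon)$ be the least number of episodes from which some learner returns an $\varepsilon$-optimal policy with probability at least $3/4$ in every such HDP. Every episode starts at the root.

### 2.2 Tree backups

Write $p(u|h)$ for the product of the observation probabilities from $h$ to its descendant $u$, and $p(u)$ when $h$ is the root. Nodes of probability zero are discarded.

A deterministic policy $\pi$ *aims at* $u$ if it takes the actions in $u$ when shown the observations in $u$. For a function $v$ on the leaves, define
$$E_\pi v=\sum_{u:\ \pi\text{ aims at }u}p(u)v(u),\qquad F(v)=\max_\pi E_\pi v .$$
Let $V_v(h)$ be the same maximum in the subtree of $h$. It satisfies $V_v(h)=\sum_o p(o|h)\max_aV_v(hoa)$. We also use the risk-seeking backup
$$F_K(v)=K^{-1}\log F(e^{Kv})\ \ge\ F(v),\qquad K>0.$$

A *window* of depth $\ell$ is the part of the tree within $\ell$ steps below a node. We regard it as a tree and use the same notation in it. Both backups are monotone and can be computed window by window. The symbol $\mathbb E$ denotes expectation over an algorithm's randomness.

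### 2.3 Policy gradient

Consider a softmax distribution on a finite set of policies, and a gain $g(\pi)$ for each policy. A natural gradient step on the expected gain adds a multiple of $g$ to the logits (Kakade, 2002; Agarwal et al., 2021). This is the exponential weights update (Freund & Schapire, 1997). We apply it to the deterministic policies of a window.

## 3 Tree learning with policy gradient

Section 3.1 introduces an idealized model of online access. Sections 3.2 and 3.3 solve the learning problem in that model, and Section 3.4 implements the solution with real episodes.

### 3.1 Learning in rounds

Fix $B\ge A$ and $\lambda\in(0,1/2]$, and suppose that every node satisfies
$$\sum_o p(o|h)^{1-\lambda}\le B^\lambda. \tag{1}$$
For any $B>M$, the entropy bound implies (1) when $\lambda$ is small enough (Appendix A.6).

An *instance* is a tree with known transition probabilities satisfying (1), a known baseline $b$ on its leaves, and hidden leaf values $v$ with $0\le v-b\le1$.

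In each *round*, a routine names a deterministic policy. The value $v(u)$ is revealed once $u$ has been aimed at in $\lceil1/p(u)\rceil$ rounds. The *cost* of a routine is its worst-case number of rounds. If $S$ is the set of revealed leaves, let $v_S$ equal $v$ on $S$ and $b$ elsewhere. A policy attaining $F(v_S)$ is computable and has value at least $F(v_S)$.

### 3.2 General approach

Each node $h$ has a nondecreasing sequence of estimates $L_j(h)$, $j\in\mathbb Z$, with total increase at most $1$. The estimates are constant and known for $j<0$. Computing them up to *level* $j$ costs at most $c\,2^j$, where $c$ depends on the height of $h$.

Each node has an independent random seed, drawn in advance, which supplies all its random choices. Thus every $L_j(h)$ is a fixed random variable, whether it is computed once, several times or never.

For a window of depth $\ell$, put
$$D=\lceil\ell\log_2A\rceil,\qquad \sigma=\frac1{D^2(OA)^\ell\log A}.$$
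For each leaf $u$ of the window, put
$$s_u=\max\{0,\lceil\log_2(B^{-\ell}/p(u))\rceil\},\qquad y_j(u)=L_{j-s_u}(u).$$
The shift $s_u$ makes unlikely leaves affordable. At level $j\ge0$, the root of the window takes three steps.

1. **Sweep.** Read the sequence $y$ up to level $j-D$ at every leaf.
2. **Explore.** Read $y_j$ at leaves chosen by an exploration routine. Back up the results to obtain a number $Z_j\ge F(y_{j-D})$.
3. **Gradient step.** Define $g_i(\pi)=\min\{(E_\pi y_i-Z_i)_+,\sigma\}$ for $i\ge0$, and $g_i=0$ for $i<0$. Draw $\pi_j$ with probability proportional to
$$\exp\Big(\frac1{D\sigma}\sum_{k\ge1}g_{j-kD}(\pi)\Big).$$
Read $y_j$ at the leaves of $\pi_j$, and set $Y_j=\max\{Z_j,E_{\pi_j}y_j\}$.

The sweep alone delays information by $D$ levels per window, which gives the product rate $(AB)^T$. We show that the other two steps reduce the average delay to an arbitrarily small number of levels per step of depth.

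### 3.3 Sample complexity analysis

In the following statements, constants and the meaning of "large $n$" do not depend on the instance. We first compete with the optimal value when the output is measured by the more generous backup $F_K$.

**Proposition 1.** *Let $\rho>B$ and $\tau\in(0,1)$. There is $K>0$ such that, for all large $n$, a routine of cost at most $\rho^n$ achieves $\mathbb E F_K(v_S)\ge F(v)-\tau$ on every instance of depth $n$ with $b=0$.*

This yields a small improvement over any baseline. Its size does not decay with the depth.

**Proposition 2.** *Let $\rho>B$ and $\tau\in(0,1)$. There is $\eta\in(0,1)$ such that, for all large $n$, a routine of cost at most $\rho^n$ has the following property. For every instance of depth $n$ and every fixed policy $\pi$ with $E_\pi(v-b)\ge\tau$,*
$$\Pr\big(F(v_S)\ge E_\pi b+\eta\big)\ge1-2^{-n}.$$

Iterating Proposition 2 directly would multiply its costs. We instead use it as the exploration routine in windows of many depths, which gives the central result.

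**Proposition 3.** *Let $\rho>B$ and $\varepsilon>0$. For all large $n$, a routine of cost at most $\rho^n$ achieves $\mathbb EF(v_S)\ge F(v)-\varepsilon$ on every instance of depth $n$.*

### 3.4 Implementation

We next remove the knowledge of $p$ and make the dependence on accuracy polynomial. In the model with *hidden transitions*, $p(\cdot|h)$ is revealed once $h$ has been aimed at in $\lceil1/p(h)\rceil$ rounds.

**Proposition 4.** *Let $\rho>B$. There is $C$ such that the following holds for all $T\ge1$ and $\varepsilon,\kappa\in(0,1)$. Consider trees of depth $T$ with hidden transitions satisfying (1), leaf values in $[0,1]$, and all nonzero transition probabilities at least $\kappa$. A routine of cost at most $C\rho^T(\kappa\varepsilon)^{-C}$ returns an $\varepsilon$-optimal policy with probability at least $15/16$.*

Playing each round as a batch of episodes gives the main theorem.

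**Theorem 1.** *Fix $O,A,H$ and $\rho>\max\{e^H,A\}$. There is $C$ such that, for all $T\ge1$ and $\varepsilon\in(0,1)$,*
$$N_T(\varepsilon)\le C\rho^T\varepsilon^{-C}.$$

The matching lower bound follows from standard constructions.

**Theorem 2.** *Fix $O,A,H$. There is $C$ such that $N_T(\varepsilon)\ge M^Te^{-C\sqrt T}$ for all $T$ and $\varepsilon\le1/8$. The same bound holds for learners that may query a simulator at any history. Consequently, whenever $\varepsilon_T\le1/8$ and $\log(1/\varepsilon_T)=o(T)$,*
$$\lim_{T\to\infty}\frac1T\log N_T(\varepsilon_T)=\max\{H,\log A\}.$$

When $H>0$, the exponent is smaller than $H+\log A$. So the learner sees only an exponentially small fraction even of the roughly $(e^HA)^T$ histories that can be typical.

The proof needs only that each node has at most $O$ successors, and not that they come from a common alphabet. Theorem 1 therefore also covers Markov decision processes with arbitrarily many states and at most $O$ successors per state-action pair.

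## 4 Related work

Treating histories as states makes an HDP a tree-structured Markov decision process. Guarantees for learning in such trees scale with the number of information-set and action pairs, or of terminal states (Bai et al., 2022; Fiegel et al., 2023; Shah et al., 2026). For the full tree, this number is of order $(OA)^T$. The matching lower bounds in that literature take the worst tree of a given size, so they do not conflict with Theorem 1. The random trajectory method of Kearns et al. (1999) pays $A^T$ times the complexity of the policy class, which again gives the product for unrestricted policies.

The trajectory-based planners BRUE (Feldman & Domshlak, 2014) and MDP-GapE (Jonsson et al., 2020) have worst-case bounds with base $OA$. We reduce the base to its optimal value, at the price of a larger power of $1/\varepsilon$. The lower bound $A^T$ is due to Kearns et al. (2002) for planning and Krishnamurthy et al. (2016) for partially observable learning. Polynomial bounds require further structure, such as revealing observations (Liu et al., 2022).

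With a simulator, sparse sampling (Kearns et al., 2002) and multilevel methods (Beck et al., 2025; Belomestny, 2026) avoid enumerating observations. They do so by restarting from sampled states, which an online learner cannot do.

Several of our tools are borrowed. Levels of increasing cost come from multilevel Monte Carlo (Giles, 2008), and $F_K$ comes from risk-sensitive control (Howard & Matheson, 1972). Interleaving learners to handle delay is due to Weinberger & Ordentlich (2002). Counting the rounds that aim at a node resembles the counts of Jonsson et al. (2020) and Shah et al. (2026). The case distinction in Appendix A.4 is a finite analogue of concentration compactness (Lions, 1984). Viewing delay as moving mass was suggested by the overhang problem (Paterson et al., 2009).

## 5 Conclusion

We determined the exponential growth rate of the online sample complexity of HDPs. It is the larger of the observation entropy and the logarithm of the number of actions, and a simulator does not improve it. The rate is attained by combining tree exploration with natural gradient steps.

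Our PG component is tabular within each window, and the theorem makes no claim about the original algorithm of Morimura et al. (2022). It remains open to find the size of the $o(T)$ term, the best power of $1/\varepsilon$ at a given base, and a practical algorithm with the same exponent.

## A Proofs

### A.1 Preliminaries

Constants may depend on $O,A,B,\lambda$. By induction from (1) and Markov's inequality, the leaf $u$ reached by any policy in a window of depth $\ell$ satisfies
$$E_\pi[p(u)^{-\lambda}]\le B^{\lambda\ell},\qquad {\Pr}_\pi\big(p(u)<zB^{-\ell}\big)\le z^\lambda. \tag{2}$$

We sometimes extend a tree by *dummy steps*, which have one observation and leave the values unchanged under every action. They satisfy (1). Aiming at a dummy node also aims at the original leaf above it, so a routine for the extended tree is a routine for the original.

**Lemma 1 (composition).** *Suppose that each node $u$ of depth $\ell$ has a routine of cost $z_u$ on its subtree.*

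*(a) If $z_u\le z$ for all $u$, then a routine of cost $c$ on the top window, whose hidden values are the outputs of these routines, can be run at cost $cz$.*

*(b) If $z_u\le z\min\{1,p(u)/p_0\}$ for all $u$, then obtaining the outputs at all leaves of one window policy costs at most $2z/p_0$. Obtaining all outputs costs at most $2A^\ell z/p_0$.*

**Proof.** When a round aims at $u$, continue below $u$ with the policy currently named by its routine. Advance that routine after every $\lceil1/p(u)\rceil$ such rounds. A descendant $w$ aimed at in $\lceil1/p(w|u)\rceil$ rounds of the routine is then aimed at in at least $1/p(w)$ actual rounds. So the routine receives all the information it is entitled to. This works for all $u$ simultaneously.

For (a), repeat each round of the top routine $\lfloor z\rfloor$ times. For (b), node $u$ needs at most $z_u\lceil1/p(u)\rceil\le2z/p_0$ rounds, and the $A^\ell$ fixed action sequences together aim at every $u$. ∎

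Apply this to Section 3.2, with level $j$ costing $c2^j$ at the window's leaves. Taking $p_0=B^{-\ell}$ shows that the sweep and the gradient step each cost at most $2B^\ell c2^j$. Exploration costs $c2^j$ times the cost of the exploration routine. Computing all earlier levels as well at most doubles the total.

By (2), $E_\pi s_u\le\bar s:=1/(1-2^{-\lambda})$. Since each sequence increases by at most $1$, over any range of levels we have
$$\sum_jE_\pi(L_j-y_j)\le\bar s. \tag{3}$$

Define $\psi(d)=d-\min\{d_+,\sigma\}$. Then $\psi(d)\le d$ and $\psi(d)\le(d-\sigma)_+$.

**Lemma 2 (gradient step).** *Fix the sequences $y$ and $Z$, with $Z_j\ge F(y_{j-D})$. For every window policy $\pi$ and every $J$,*
$$\mathbb E\sum_{j=0}^J(E_\pi y_j-Y_j)\le\sum_{j=0}^J\psi(E_\pi y_j-Z_j)+2.$$

**Proof.** Put $\theta=1/D$. The set $\Pi$ of window policies satisfies $\log|\Pi|\le(OA)^\ell\log A$. Each residue class of levels modulo $D$ runs exponential weights. In one update, the logarithm of the total weight increases by at most $(e^\theta-1)\mathbb Eg_j(\pi_j)/\sigma$. Comparing with the weight of $\pi$ gives, within one class,
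$$\sum_j\mathbb Eg_j(\pi_j)\ge(1-\theta)\sum_jg_j(\pi)-\frac{\sigma\log|\Pi|}\theta .$$
Sum over the $D$ classes. The last terms total at most $1$. Also
$$\theta\sum_jg_j(\pi)\le\theta\sum_jE_\pi(y_j-y_{j-D})\le1.$$
Finally, $Y_j-Z_j\ge g_j(\pi_j)$. ∎

In a window of depth $\ell\ge2$, put $\theta=1/D$ and $\varphi=(\theta/\ell)^{1/\lambda}$. Call a leaf $u$ *common* if $p(u|h')\ge\varphi B^{-(\ell-d)}$ for each ancestor $h'$ of depth $d<\ell$, and *rare* otherwise. By (2) and a union bound, rare leaves have probability at most $\theta$ under every policy.

**Lemma 3 (random exploration).** *There is a routine of cost $\mathrm{poly}(\ell)B^\ell$ such that every set $U$ of common leaves aimed at by a single policy satisfies*
$$p(U)\Pr(\text{no leaf of }U\text{ is revealed})\le\theta.$$

**Proof.** Let $Q$ be the least power of two that is at least $2(\ell+1)B^\ell/(\varphi\theta)$. For each $z=1,2,4,\dots,Q$, draw $Q/z$ independent uniformly random policies and name each for $z$ rounds. The cost is $Q(1+\log_2Q)$.

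The sets $U_z=\{u\in U:1/z\le p(u)<2/z\}$ partition $U$. Let $X$ count the leaves of $U_z$ aimed at by one random policy. Then $\mathbb EX=|U_z|A^{-\ell}$.

Consider two leaves of $U$ whose last common ancestor has depth $d$. They differ in the next observation, so both are aimed at with probability $A^{d-2\ell}$. At most $B^{\ell-d}/\varphi$ leaves of $U$ lie below any node of depth $d$. Since $A\le B$,
$$\mathbb EX^2\le|U_z|(\ell+1)B^\ell A^{-2\ell}/\varphi .$$
The second moment inequality and $|U_z|\ge zp(U_z)/2$ give $\Pr(X>0)\ge zp(U_z)/(\theta Q)$. Hence all trials miss $U$ with probability at most $e^{-p(U)/\theta}$. Finally, $xe^{-x/\theta}\le\theta$. ∎

### A.2 Proposition 1

Fix a large $\ell$ and choose $K$ so that $K^{-1}\log(B^\ell/\varphi)\le\sigma$. Add dummy steps and divide the tree into $\lceil n/\ell\rceil$ layers of windows. Set $L_j=0$ for $j<0$, and $L_j(u)=v(u)$ at the leaves for $j\ge0$.

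At the root $h$ of a window, explore with Lemma 3. Let $w_j$ equal $y_j$ at the leaves revealed by this exploration and $y_{j-D}$ elsewhere. Set
$$Z_j=F_K(w_j),\qquad L_j(h)=\max_{0\le i\le j}Y_i.$$
By induction, $L_j(h)$ lies in $[0,1]$ and is at most the $F_K$ backup of $v_S$ at $h$.

Condition on the seeds below $h$, and let $\pi$ be a fixed optimal policy for $v$. The sums and maxima below run over its leaves in the window. Let $\alpha$ be the probability of its common leaves. Let $q_j$ and $\bar y_j$ be the maxima of $w_j$ and $y_j$ over them. Jensen's inequality gives
$$Z_j\ge\sum_{\rm rare}p(u)w_j(u)+\frac\alpha K\log\sum_{\rm common}\frac{p(u)}\alpha e^{Kw_j(u)}\ge\sum_{\rm rare}p(u)y_{j-D}(u)+\alpha q_j-\sigma .$$
Therefore
$$\psi(E_\pi y_j-Z_j)\le\sum_{\rm rare}p(u)\big(y_j(u)-y_{j-D}(u)\big)+\sum_{\rm common}p(u)\big(y_j(u)-q_j\big)_+ .$$
Summed over $j$, the first term is at most $\theta D=1$.

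For the second term, let $U(z)$ be the set of common leaves of $\pi$ with $y_j>z$. We always have $q_j\ge\bar y_{j-D}$, and $q_j\le z$ only if exploration misses $U(z)$. By Lemma 3, the expectation of the second term is
$$\int_{\bar y_{j-D}}^{\bar y_j}p(U(z))\Pr(q_j\le z)\,dz\le\theta(\bar y_j-\bar y_{j-D}).$$
This also sums to at most $1$.

Put $\Phi(h)=\sum_{j=0}^J\mathbb E[V_v(h)-L_j(h)]$. Lemma 2 and (3) give $\Phi(h)\le E_\pi\Phi+\bar s+4$, and $\Phi=0$ at the leaves. By monotonicity in $j$,
$$F(v)-\mathbb EL_J(\text{root})\le\frac{(\bar s+4)\lceil n/\ell\rceil}{J+1}.$$
Take $J=\lfloor(\bar s+4)\lceil n/\ell\rceil/\tau\rfloor$. The cost is at most $(\mathrm{poly}(\ell)B^\ell)^{\lceil n/\ell\rceil}2^J$. This is at most $\rho^n$ if we take first $\ell$ and then $n$ large enough. ∎

### A.3 Proposition 2

Apply Proposition 1 with a base in $(B,\rho)$ and accuracy $\tau/4$, obtaining $K$. Put
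$$\alpha=\frac{e^{K\tau/8}-1}{e^K-1},\qquad\eta=\frac{\alpha\tau}4.$$

The *gap* of action $a$ after $(h,o)$ is $\max_{a'}V_b(hoa')-V_b(hoa)\ge0$. Let $\Gamma(u)$ be the sum of the gaps on the path to $u$. It is known, and $E_{\pi'}b=F(b)-E_{\pi'}\Gamma$ for every policy $\pi'$.

Run the routine of Proposition 1 independently $\lceil8n/\tau\rceil$ times on the hidden values
$$x=(v-b)\mathbf 1\{\Gamma\le\alpha/2\}.$$
Let $S$ be the union of the revealed sets. The cost is at most $\rho^n$ for large $n$.

If $E_\pi\Gamma\ge\eta$, then $F(v_S)\ge F(b)\ge E_\pi b+\eta$ surely. Otherwise $\Pr_\pi(\Gamma>\alpha/2)\le\tau/2$, so $F(x)\ge\tau/2$. Each run then produces an $F_K$ value in $[0,1]$ with mean at least $\tau/4$. This value is at least $\tau/8$ with probability at least $\tau/8$.

Thus, with probability at least $1-2^{-n}$, some policy $\pi'$ satisfies $E_{\pi'}e^{Kx\mathbf 1_S}\ge e^{K\tau/8}$. Since $e^{Kz}\le1+(e^K-1)z$ on $[0,1]$, we obtain $E_{\pi'}[x\mathbf 1_S]\ge\alpha$.

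Modify $\pi'$ as follows. At the first action that would take the accumulated gap above $\alpha/2$, switch permanently to actions of gap zero. The new policy has $\Gamma\le\alpha/2$ at all its leaves, and it retains every leaf of $\pi'$ with $x>0$. Hence
$$F(v_S)\ge F(b)-\alpha/2+\alpha\ge E_\pi b+\eta.\qquad∎$$

### A.4 Proposition 3

Fix $B<\rho_1<\rho_2<\rho$, and $\zeta\in(0,1)$ with $\rho_2A^{12\zeta/\varepsilon}<\rho$.

**Step 1: the window depths.** We choose a finite increasing list of depths, divided into $\lceil1/\zeta\rceil$ consecutive groups. Each group has a threshold $m$, and the first has $m=1/2$. For a group with threshold $m$, let $\eta$ be given by Proposition 2 for $\rho_1$ and $\tau=\zeta m$. Put $\omega=\eta\tau/5$. The group contains $\lceil1/(\zeta\omega)\rceil$ depths.

Each depth $\ell$ has its own $D$ and $\sigma$, an outer radius $R=2\lceil4D/\eta\rceil$, and an inner radius $r$. The inner radius is the outer radius of the preceding depth, or $0$ for the first depth. Choose each $\ell$ in turn so large that Proposition 2 applies and
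$$3r+1\le\tau D,\qquad\bar s+3\le\zeta D,\qquad D^22^{-\ell}\le\tau. \tag{4}$$
Take the first depth large enough that $\sum_\ell10(\rho_1/\rho_2)^\ell\le1$.

The threshold of the next group is the minimum of $m$ and all values of $\sigma$ chosen so far. Let $\ell_*$ and $R_*$ be the largest depth and radius. None of these choices depends on $n$.

**Step 2: the algorithm.** Add $\ell_*$ dummy steps. Set $L_j(h)=V_b(h)$ for $j<0$. At or below an original leaf, set $L_j(h)=V_v(h)$ for $j\ge0$.

Every other node $h$ uses one window of each chosen depth. At level $j\ge0$, it sweeps each window and then runs Proposition 2 there, with baseline $y_{j-D}$ and hidden values $y_j$.

Let $Z_j$ be the largest resulting backup over all windows and all levels up to $j$. Put $Z_j=V_b(h)$ for $j<0$. The node performs the gradient step in each window with this common sequence $Z$. Finally, $L_j(h)$ is the largest value of $Y_i$ over all windows and all $0\le i\le j$.

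By induction,
$$V_b(h)\le L_j(h)\le V_{v_S}(h)\le V_b(h)+1.$$
The sweeps ensure that $Z_j=L_j(h)=V_v(h)$ for all sufficiently large $j$. At height $t$, the cost of level $j$ is at most $\rho_2^t2^j$, by induction from
$$2\sum_\ell(4B^\ell+\rho_1^\ell)\rho_2^{t-\ell}2^j\le\rho_2^t2^j.$$

**Step 3: some depth has little bad mass.** Fix $h$. Define a random measure on the integers by $\mu\{x\}=Z_x-Z_{x-1}$. It is supported on $x\ge0$ and has mass at most $1$. Write $\mu_x(z)=\mu[x-z,x+z]$. At a given depth, call $x\ge0$

- *diffuse* if $\mu_x(D)\le\sigma$;
- *isolated* if $\mu_x(r)\ge m$ and $\mu_x(R)-\mu_x(r)\le\omega$;
- *bad* if it is neither.

Choose a group uniformly, and then a depth uniformly within it. We claim that, for each $\mu$ and $x$, the point $x$ is bad with probability at most $2\zeta$.

Consider the first group containing a depth at which $x$ is not diffuse. If there is none, $x$ is never bad. It is not bad in any earlier group, and this group has probability at most $\zeta$.

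In every later group, $\mu_x(r)\ge m$ by the choice of the thresholds and inner radii. So $x$ can be bad there only if $\mu_x(R)-\mu_x(r)>\omega$. The corresponding annuli are disjoint, so this happens for at most $1/\omega$ depths in the group. That is a fraction at most $\zeta$ of the group, which proves the claim.

Integrating against $\mu$ and taking expectations, we find a nonrandom depth $\ell$, depending on $h$ and the instance, with
$$\mathbb E\mu(\text{bad})\le2\zeta. \tag{5}$$
Only the analysis needs to know this depth.

**Step 4: the delay at this depth.** Let $\pi$ be a fixed optimal policy for $v$. In the chosen window, put $P_j=E_\pi y_j$ and $d_j=P_j-Z_j$. The sweep gives
$$Z_j\ge P_{j-D}\quad\text{for all }j,\qquad\text{hence}\qquad d_j\le\mu(j,j+D]\le1. \tag{6}$$

Condition on the seeds below $h$. At most $D/\tau$ levels satisfy $P_j-P_{j-D}\ge\tau$. By Proposition 2, except with probability $D2^{-\ell}/\tau$, we have for all $j$
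$$P_j-P_{j-D}\ge\tau\quad\Longrightarrow\quad Z_j\ge P_{j-D}+\eta. \tag{7}$$
We show that (6) and (7) imply
$$\sum_{j\ge-R_*}\psi(d_j)\le D\big(\mu(\text{bad})+3\zeta\big). \tag{8}$$

Choose a maximal set of isolated points whose pairwise distances exceed $2r$. It has at most $1/m$ elements. Two isolated points cannot have distance in $(2r,R-r]$, since one would put mass at least $m>\omega$ in the annulus of the other. Hence the intervals
$$I_x=[x-R/2,\ x+2r]$$
of the chosen points are disjoint. They lie in $[-R_*,\infty)$.

Suppose $j$ lies outside these intervals. Then $(j,j+D]$ contains no isolated point, because every isolated point is within $2r$ of a chosen one and $D+2r\le R/2$. If it contains a diffuse point, then $d_j\le\sigma$ and $\psi(d_j)\le0$. Otherwise all its mass is bad. By (6), the levels outside the intervals therefore contribute at most $D\mu(\text{bad})$.

Now consider one interval $I_x$, and put $k=x-r-1$. The $3r+1$ levels above $k$ contribute at most $\tau D$. For $j\in[x-R/2,k]$, isolation gives $Z_j\ge Z_k-\omega$. There are two cases.

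*Case 1: $P_k-P_{k-D}<\tau$.* By (6), $P_{k-D}\le Z_k$. So $d_j\le\omega$ for $j\le k-D$, and $d_j\le\tau+\omega$ for $k-D<j\le k$. These levels contribute at most $\tau D+\omega R/2\le2\tau D$.

*Case 2: $P_k-P_{k-D}\ge\tau$.* By (7), $P_{k-D}\le Z_k-\eta$. So $d_j\le\omega-\eta\le-\eta/2$ for $j\le k-D$. The interval contains $R/2-r-D\ge2D/\eta$ such levels, and they contribute at most $-D$. This cancels the contribution of the $D$ levels in $(k-D,k]$, which is at most $D$.

Each interval thus contributes at most $3\tau D$, and all of them together at most $3\tau D/m=3\zeta D$. This proves (8).

If (7) fails, the left side of (8) is still at most $\sum_j(P_j-P_{j-D})\le D$. By (4) and (5),
$$\mathbb E\sum_{j\ge-R_*}\psi(d_j)\le5\zeta D+1. \tag{9}$$

**Step 5: induction.** Define
$$\Phi(h)=\sum_{j\ge-R_*}\mathbb E[V_v(h)-L_j(h)].$$
At or below an original leaf, $\Phi\le R_*$.

At any other node, $Z$ and $y$ do not depend on that node's gradient draws, so Lemma 2 applies conditionally on them. For $j<0$ we have $L_j(h)=Z_j$ and $d_j\le0$, so $P_j-L_j(h)=\psi(d_j)$. Combining Lemma 2 with (3), (4) and (9) gives
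$$\Phi(h)\le E_\pi\Phi+\bar s+5\zeta D+3\le E_\pi\Phi+6\zeta D.$$
Since $D\le2\ell\log_2A$, induction on the height yields
$$\Phi(\text{root})\le\Phi_*:=R_*+12\zeta(n+\ell_*)\log_2A.$$

The summands of $\Phi$ are nonnegative and nonincreasing. So $J=\lfloor\Phi_*/\varepsilon\rfloor$ gives $\mathbb EL_J(\text{root})\ge F(v)-\varepsilon$. The cost $\rho_2^{n+\ell_*}2^J$ is at most $\rho^n$ for large $n$, by the choice of $\zeta$. ∎

### A.5 Proposition 4

Choose $\rho_1\in(B,\rho)$ and $\zeta\in(0,1)$ with $\rho_1(AB)^{2\zeta}<\rho$. For a depth $\ell$, put
$$p_0=(\zeta/8)^{1/\lambda}B^{-\ell},\qquad G=2A^\ell/p_0,\qquad\beta=\big(3(OA)^\ell\big)^{-2}.$$
Take $\ell$ large enough that two conditions hold.

1. $6^{1/\ell}\rho_1G^{2\zeta/\ell}<\rho$. This is possible because $G^{1/\ell}\to AB$.
2. A routine of cost $\rho_1^\ell$ achieves $F(v_S)\ge F(v)-\zeta/4$ with probability at least $1-\beta$ on instances of depth $\ell$. For this, use Proposition 3 with a smaller base and accuracy $\zeta/8$, and repeat it $\lceil\log_2(1/\beta)\rceil$ times.

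Add dummy steps so that the depth is a multiple of $\ell$. Let $V^-$ be the backup of all the data eventually revealed, with value zero at unrevealed leaves and at nodes with unrevealed transitions.

For a node $h$ of height $i\ell$, we construct an estimate $W_k(h)$ that is surely at most $V^-(h)$. With probability at least $1-\beta$, it also satisfies
$$V_v(h)-W_k(h)\le(1+\zeta)^i2^{-k}. \tag{10}$$
For $k\le0$, return $0$ at no cost. For $i=0<k$, reveal the leaf. Otherwise, put $\Delta=(1+\zeta)^{i-1}2^{-k}$ and take the larger result of two independent runs of the following procedure.

1. Reveal all transitions in the window below $h$, at cost $c_0=A^\ell\lceil\kappa^{-\ell}\rceil$.
2. At every leaf $u$ of the window, compute $b'(u)=W_{k-1-t_u}(u)$, where $t_u=\max\{0,\lceil\lambda\log_2(p_0/p(u))\rceil\}$.
3. If $t_u=0$, let $v'(u)$ be $W_k(u)$ clipped to $[b'(u),b'(u)+2\Delta]$. Otherwise let $v'(u)=b'(u)$. Run the routine in condition 2 on $(b',v')$ divided by $2\Delta$, and return the rescaled backup.

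Every value used is at most $V^-$ at its node, so the output is at most $V^-(h)$.

Suppose that all lower estimates satisfy (10), whether or not they are computed. Then $V_v(u)-v'(u)\le\Delta$ when $t_u=0$. Otherwise,
$$V_v(u)-v'(u)\le2^{t_u+1}\Delta\le4\Delta\,(p_0/p(u))^\lambda.$$
By (2), these latter leaves contribute at most $4\Delta p_0^\lambda B^{\lambda\ell}=\zeta\Delta/2$ under any policy. If the routine succeeds, it loses at most another $\zeta\Delta/2$, which gives (10).

One run therefore fails with probability at most $(2(OA)^\ell+1)\beta\le\sqrt\beta$. Both runs fail with probability at most $\beta$.

We bound the cost by $c_iG^k$, where $c_i=(6\rho_1^\ell)^ic_0$. Since $G\ge2^{1/\lambda}$, we have $G^{-t_u}\le\min\{1,p(u)/p_0\}$. By Lemma 1, step 2 costs at most $c_{i-1}G^k$ and step 3 at most $\rho_1^\ell c_{i-1}G^k$. Two runs thus cost at most $c_iG^k$.

At the root, $i=\lceil T/\ell\rceil$. Take $k=\lceil2\zeta i+\log_2(1/\varepsilon)\rceil$, so that the right side of (10) is at most $\varepsilon$. By condition 1, the cost is at most $C\rho^T(\kappa\varepsilon)^{-C}$. The greedy policy for $V^-$ has value at least $V^-(\text{root})\ge W_k(\text{root})$, and $\beta\le1/16$. ∎

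### A.6 Theorem 1

Choose $M<B<\rho_1<\rho$. For $\lambda\le1/2$, Taylor's theorem and the bound $\sqrt z\log^2z\le3$ on $(0,1]$ give
$$\sum_op(o|h)^{1-\lambda}\le1+\lambda H+2O\lambda^2\le e^{\lambda(H+2O\lambda)}.$$
Fix $\lambda$ with $H+2O\lambda<\log B$. Put
$$\kappa=c\,\varepsilon/T,\qquad m=\big\lceil\kappa^{-4}\log(64(OA)^T)\big\rceil,$$
where $c\le1/(16O)$ is a small constant.

**The empirical model.** Attach to each internal node an independent sequence of next observations, and to each leaf an independent sequence of returns. The $i$th visit to a node uses its $i$th entry.

By Hoeffding's inequality, with probability at least $15/16$, all empirical frequencies and means of the first $m$ entries are accurate to within $\kappa^2$. Assume this event. Delete the frequencies below $\kappa$ and renormalize to obtain $\hat p$. Let $\hat v$ be the empirical mean returns. Then
$$p(o|h)\ge(1-\kappa)(1-O\kappa)\,\hat p(o|h)\ge(1-2O\kappa)\,\hat p(o|h). \tag{11}$$
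For small enough $c$, it follows that $\hat p$ satisfies (1). Its nonzero entries are at least $\kappa$.

Multiplying (11) along a path gives $p(h)\ge(1-\varepsilon/8)\hat p(h)$. Hence the trajectory laws of any policy in the two models are within $\varepsilon/8$ in total variation, and its values differ by at most $\varepsilon/4$. An $\varepsilon/2$-optimal policy for $(\hat p,\hat v)$, extended arbitrarily outside that model's tree, is therefore $\varepsilon$-optimal.

**Playing the rounds.** Run Proposition 4 on $(\hat p,\hat v)$ with base $\rho_1$ and accuracy $\varepsilon/2$. Play each named policy for $8m$ episodes. When the routine is entitled to information at $h$, compute it from the first $m$ visits to $h$. Abort if there have been fewer visits.

By that time, at least $8m/\hat p(h)\ge4m/p(h)$ episodes have aimed at $h$. Given the past, each such episode reaches $h$ with probability $p(h)$. By Chernoff's bound, the first $\lceil4m/p(h)\rceil$ of them produce fewer than $m$ visits with probability at most $e^{-m}$. Summing over at most $2(OA)^T$ nodes bounds the probability of any such shortfall by $1/16$.

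Without a shortfall, the run coincides with the run of Proposition 4 on the empirical model, whose data are independent of the routine's seeds. The total failure probability is thus at most $3/16$. The number of episodes is at most
$$8m\,C\rho_1^T(\kappa\varepsilon/2)^{-C}.$$
Absorbing the powers of $T$ into $(\rho/\rho_1)^T$ proves the theorem. ∎

### A.7 Theorem 2

In both constructions below, the optimal value is $1$. A successful learner must therefore achieve expected value at least $\frac34\cdot\frac78=\frac{21}{32}$. Each episode or simulator call reveals at most one return.

First, make the observations deterministic, and give return $1$ only to a uniformly random action sequence. After $N$ calls, the expected value is at most $(N+1)/A^T$. Hence $N\ge\frac5{32}A^T$.

Second, draw the observations independently from a law of entropy $H$. Give return $1$ exactly when $a_T=f(o_1,\dots,o_T)$, where $f$ is a uniformly random function. The learner obtains information about $f$ on at most $N$ observation sequences. On every other sequence, it succeeds with probability $1/A\le1/2$. So some set of $N$ sequences must have probability at least $5/16$.

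By Chebyshev's inequality, there is $C'$ such that the sequences of probability above $e^{-HT+C'\sqrt T}$ have total probability at most $1/16$. Hence $N\ge\frac14e^{HT-C'\sqrt T}$.

The two bounds give the first claim. Combining it with Theorem 1 and letting $\rho\downarrow M$ gives the limit. ∎
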